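# PRIVATE INFERENCE WITH A LOGARITHMIC PRIVACY BUDGET IMPLIES CLONING OR INFINITELY-OFTEN OBLIVIOUS TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentially private inference is proposed as a lightweight substitute for cryptographic inference. We determine how accurate it can be without cryptography. Consider any polynomial-time protocol, with arbitrary interaction, shuffling and pseudo prompts, that is $(\epsilon,\delta)$-private against an efficient honest-but-curious provider. Assume that $\epsilon$ is at most logarithmic in the security parameter, and that the task is efficiently samplable and scored by exact match. We prove that, unless infinitely-often oblivious transfer (io-OT) exists, the service can be cloned: for every constant $\eta>0$, the records of $O(e^\epsilon/\eta^2)$ sessions on one fixed pseudo prompt let a polynomial-time algorithm answer prompts offline, losing at most $\delta+\eta$ in accuracy. Conversely, oblivious transfer yields private services that cannot be cloned. Neither the loss $\delta$ nor the factor $e^\epsilon$ can be improved unless one-way functions imply io-OT. The proof rests on a dichotomy for efficient two-party protocols: either a party can predict the other party's forecast of its output bit, or io-OT exists. The dichotomy also shows that weak OT with constant parameters implies io-OT throughout the nontrivial range.

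## 1 INTRODUCTION

A user who sends a prompt to a hosted large language model (LLM) discloses it to the provider. Secure two-party computation prevents this, at a high cost. Differentially private (DP) inference seeks a cheaper remedy by perturbing the text or its embedding (Utpala et al., 2023; Mai et al., 2024). Anonymous (2026), the starting point of this work, recovers some of the lost accuracy by shuffling requests across users and padding the batch with pseudo prompts.

That design suggests a competitor. Its shuffler collects thousands of answers to pseudo prompts and discards them. One could instead keep those answers and use them to respond to real prompts locally. We call such an offline predictor a *clone*. It is perfectly private, and it removes the need for the provider. The basic question for DP inference is therefore whether some combination of perturbation, anonymity and interaction can be more accurate than its own efficient clones, without amounting to cryptography.

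There are two obstacles to an answer. First, **information-theoretic arguments do not produce efficient clones.** Let the model be $x\mapsto x^\theta$ on the nonidentity elements of a group of prime order. Following the blinding idea of Chaum (1982), the user sends $x^\rho$ for a random nonzero $\rho$ and removes $\rho$ from the answer. This black-box service is perfectly private, yet cloning it means solving the Diffie–Hellman problem. Second, **generic constructions of oblivious transfer (OT) need small leakage or small error.** DP inference has neither. Typical reported operating points have $\epsilon=5$ and scores between 0.4 and 0.8.

We overcome both obstacles and obtain the following results.

- **Cloning or oblivious transfer.** For efficient services with $\epsilon=O(\log\kappa)$, where $\kappa$ is the security parameter, exact-match accuracy that exceeds that of every efficient clone by $\delta$ plus a constant implies io-OT (Theorem 6.1). OT in turn suffices for such a gap (Proposition 6.3).
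- **A dichotomy for two-party protocols.** If io-OT does not exist, then one party can predict, to any constant precision and for infinitely many $\kappa$, a calibrated forecast that the other party makes of its output bit (Theorem 5.2).
- **The threshold for weak OT.** Constant leakages $\lambda_A,\lambda_B$ and constant error $\beta$ imply io-OT whenever $\lambda_A+\lambda_B+2\beta<1$ (Corollary 6.4). At equality, weak OT exists unconditionally.

## 2 RELATED WORK

### 2.1 PRIVATE INFERENCE AND MODEL EXTRACTION

Hiding an input from an oracle goes back to Abadi et al. (1989), and copying a model through its interface was studied by Tramèr et al. (2016). Anonymous (2026) and Liu et al. (2026) combine shuffling with dummy requests for LLM inference. Zhang et al. (2024) prove a privacy–utility trade-off for randomized prompts. Our bound applies to every efficient protocol and compares it with an efficient clone. It is consistent with private retrieval from anonymity (Ishai et al., 2024), where each user communicates little but the batch as a whole covers the database.

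### 2.2 TASKS THAT IMPLY OBLIVIOUS TRANSFER

Nontrivial single-server private retrieval implies OT (Di Crescenzo et al., 2000). The closest predecessor of Theorem 6.1 is Harnik et al. (2006): securely computing a function implies OT if its value on one input is hard to derive from its value on another. That result assumes cryptographic privacy and correctness. We allow polynomially large likelihood ratios, constant $\delta$ and any accuracy level, and the clone matches that level.

Accurate two-party DP computation of XOR or inner products implies OT (Goyal et al., 2016; Haitner et al., 2019; 2025). Those results give both parties a DP guarantee, whereas our provider has none. Kilian (2000) characterizes the finite randomized functionalities that yield OT. For weak OT, Damgård et al. (1999) identify the trivial region $\lambda_A+\lambda_B+2\beta\ge1$. Wullschleger (2007) gives amplification in parts of its complement, such as $\lambda_A+\lambda_B+2\beta\le0.24$.

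Haitner et al. (2018) prove a dichotomy for infinitely-often *key agreement*. We borrow their idea of selecting a nearly optimal efficient forecaster. To our knowledge, the dichotomy for OT below is new.

## 3 PRELIMINARIES

### 3.1 CONVENTIONS

An algorithm is *efficient* if it is uniform, probabilistic and runs in time polynomial in $\kappa$. A *test* is an efficient algorithm with values in $[0,1]$. For an infinite $I\subseteq\mathbb N$, a bound holds *on $I$* if it holds for all sufficiently large $\kappa\in I$. The threshold may depend on the algorithm concerned. A party's *view* consists of its input, its coins and the messages it receives. All parties follow their protocols.

### 3.2 OBLIVIOUS TRANSFER

The *advantage* of a guess of a bit is $2\Pr[\text{correct}]-1$.

**Definition 3.1 (Weak OT).** Consider an efficient protocol without inputs in which Alice outputs bits $X_0,X_1$ and Bob outputs bits $C,Z$. It is a $(\lambda_A,\lambda_B,\beta)$-*weak OT on $I$* if the following hold on $I$:

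- $\Pr[Z\ne X_C]\le\beta$;
- every efficient guess of $C$ from Alice's view has advantage at most $\lambda_A$;
- every efficient guess of $X_{1-C}$ from Bob's view has advantage at most $\lambda_B$.

It is an *OT on $I$* if the error and all these advantages are negligible on $I$. We say that *io-OT exists* if there is an OT on some infinite set.

We use two published results.

**Fact 3.2 (Wullschleger, 2007).** *For every constant $\lambda<1$ there is a constant $\beta>0$ such that a $(\lambda,\beta,\beta)$-weak OT on $I$ yields an OT on $I$.*

The cited definition also gives the adversary the bit $Z\oplus X_C$, which changes advantages by at most $2\beta$. The reduction preserves the security parameter, so it applies to any $I$.

**Fact 3.3 (Goldreich & Levin, 1989).** *Let $g:\{0,1\}^d\to[-1,1]$, $\chi_z(a)=(-1)^{\langle z,a\rangle}$ and $\hat g(z)=\mathbb E_a[g(a)\chi_z(a)]$. With oracle access to $g$ and time $\mathrm{poly}(d,1/\xi)$, one can output a list that contains every $z$ with $|\hat g(z)|\ge\xi$, except with probability $\xi$.*

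## 4 PRIVATE INFERENCE MODEL

### 4.1 THREAT MODEL AND PRIVACY GOAL

A *task* is an efficient sampler that uses coins $\omega$ to produce a model $\theta$, a prompt $x$ and a correct answer $y\in\{0,1\}^{d(\kappa)}$. For example, $y$ may be the model's own answer or a multiple-choice label.

A *service* is an efficient protocol between a provider holding $\theta$ and a *client side* holding $x$. One execution, with fresh coins, is a *session*. It ends with the client side outputting an answer $z$. The *accuracy* is $\alpha(\kappa)=\Pr[z=y]$. We write $V(x)$ for the provider's view and fix a public pseudo prompt $x_0$.

**Definition 4.1 (Privacy).** Let $\epsilon(\kappa)\ge0$ be efficiently computable and let $\delta\in[0,1)$ be constant. A service is $(\epsilon,\delta)$-*private* if every test $D$ satisfies

$$\mathbb E\,D(\omega,V(x))\le e^\epsilon\,\mathbb E\,D(\omega,V(x_0))+\delta+o(1).$$

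This requirement is weak. It follows from ordinary $(\epsilon,\delta)$-DP for every $\theta$, and from computational DP (Mironov et al., 2009).

### 4.2 SHUFFLED INFERENCE

Anonymous architectures fit this model. Let the client side comprise the target user, the shuffler, its pseudo prompts, and polynomially many other users who all hold $x_0$. DP for the neighboring datasets $(x,x_0,\dots,x_0)$ and $(x_0,\dots,x_0)$ gives Definition 4.1. When requests are answered independently, as in Anonymous (2026), fixing the other users' prompts does not affect the target's accuracy. The model also covers split inference, several requests per user and adaptive rounds.

### 4.3 CLONES

A *pseudo session* is a session on $x_0$. A single party with access to the provider can run one by playing the entire client side.

**Definition 4.2 (Clone).** A *$K$-session clone* receives the client-side views of $K$ independent pseudo sessions with the model $\theta$. It then receives $x$ and outputs an answer, with no further access to the provider. Its accuracy is the probability that this answer equals $y$.

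## 5 FORECAST-BASED REDUCTION

### 5.1 LIMITATIONS OF EXISTING AMPLIFICATION

A service that beats its clones resembles a weak OT. The client learns more about $y$ when it submits $x$, and the provider is unsure whether it did so. However, repetition that reduces the error also exposes the client's choice.

One might instead summarize each view by a forecast of the other party's output, and treat the summaries as a finite channel. This is circular. Each summary is a new secret that the other party may partly know, so it needs a forecast of its own. Our construction avoids the circularity because only Bob's forecast enters the protocol. Alice's forecast appears only in the analysis.

### 5.2 CALIBRATED FORECASTS

The following lemma adapts the forecaster argument of Haitner et al. (2018).

**Lemma 5.1.** *Let $(S,U)$ be efficiently samplable, with $U$ in a fixed finite set $\Sigma$. Let $I$ be infinite and $\zeta>0$. There are an infinite $I'\subseteq I$ and an efficient algorithm $\phi$, with outputs in a fixed finite set of dyadic distributions on $\Sigma$, such that every test $D$ satisfies*

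$$|\mathbb E\,D(S,U)-\mathbb E\,D(S,\widetilde U)|\le\zeta\quad\text{on }I'.$$

*Here the coins of $\phi$ are appended to $S$, and $\widetilde U$ is a fresh sample from $\phi(S)$.*

### 5.3 THE FORECAST DICHOTOMY

**Theorem 5.2 (Forecast dichotomy).** *Suppose io-OT does not exist. Consider an efficient two-party protocol without inputs, with views $A,B$, in which Alice outputs $Y\in\{\pm1\}$. For every infinite $I$ and constant $\xi\in(0,1)$, there are efficient $p=p(B)$ and $r=r(A)$ with values in $[-1,1]$, and an infinite $I'\subseteq I$, such that on $I'$*

$$|\mathbb E[T(B)(Y-p)]|\le\xi\quad\text{for every efficient }T\text{ with values in }[-1,1],\tag{1}$$

$$\mathbb E|p-r|\le\xi.\tag{2}$$

*The coins of $p$ and $r$ are appended to $B$ and $A$, respectively.*

The proof repeats the protocol and has Alice send a hash of a noisy copy of her outputs. The hash length is close to Bob's expected uncertainty. Bob recovers the string if his actual uncertainty is below that length, and he learns almost nothing about a derived key bit if it is above. An Alice who cannot predict $p$ is unsure which case occurred. Thresholding an anti-concentrated sum was used for a related purpose, over fixed noisy channels, by Agrawal et al. (2021).

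### 5.4 AMPLIFICATION BY PSEUDO SESSIONS

Hiding a session among pseudo sessions removes the factor $e^\epsilon$. This is a computational form of amplification by shuffling (Erlingsson et al., 2019).

**Lemma 5.3.** *Let a service be $(\epsilon,\delta)$-private with $\epsilon=O(\log\kappa)$. Let $\xi\in(0,1)$ be constant and $K=\lceil e^\epsilon/\xi^2\rceil$. In experiment 0, run $K$ pseudo sessions. In experiment 1, replace a uniformly chosen one by a session on $x$. For every test $D$ of $\omega$ and the $K$ provider views, and all large $\kappa$,*

$$\mathbb E_1D\le\mathbb E_0D+\delta+\xi.$$

Appendix A contains the proofs for this section.

## 6 THEORETICAL ANALYSIS

### 6.1 CLONING GUARANTEE

**Theorem 6.1 (Cloning or oblivious transfer).** *Suppose io-OT does not exist. Consider any task and any $(\epsilon,\delta)$-private service with $\epsilon=O(\log\kappa)$ and accuracy $\alpha(\kappa)$. For every constant $\eta\in(0,1)$, there is an efficient clone that uses $O(e^\epsilon/\eta^2)$ pseudo sessions and has accuracy at least*

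$$\alpha(\kappa)-\delta-\eta$$

*for all sufficiently large $\kappa$. The constant in the number of sessions is absolute.*

Thus, without io-OT, any accuracy gained through a better privatizer, a tighter accountant or a larger batch is also available to a clone.

### 6.2 QUERY COMPLEXITY

If running time is ignored, a stronger conclusion holds unconditionally. Its proof is the rejection-sampling argument familiar from local privacy (Kasiviswanathan et al., 2011).

**Proposition 6.2.** *Suppose a protocol with finite transcripts, not necessarily efficient, is $(\epsilon,\delta)$-DP in the prompt for every $\theta$. For $\eta\in(0,1)$, a computationally unbounded clone with $\lceil e^\epsilon\ln(1/\eta)\rceil$ sessions reproduces its output distribution within total variation $\delta+\eta$, for every $\theta$ and $x$.*

A black-box protocol with $M$ requests in total therefore gives a learner with $O(e^\epsilon M\log(1/\eta))$ membership queries. Conversely, a learner that makes its queries before seeing $x$ is a perfectly private protocol.

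### 6.3 TIGHTNESS ANALYSIS

**Proposition 6.3.** *In each item, clones are efficient and use polynomially many sessions.*

*(a) If OT on $\mathbb N$ exists, some task has a $(0,0)$-private service with accuracy $1-o(1)$ whose clones all have accuracy $o(1)$.*

*(b) If one-way functions exist, then for every dyadic $\delta$ some task has a $(0,\delta)$-private service with accuracy at least $\delta$ whose clones all have accuracy $o(1)$.*

*(c) If one-way functions exist and $1\le\epsilon\le\kappa$, some task has an $(\epsilon,0)$-private service with accuracy at least $1/2$ whose $K$-session clones have accuracy at most $4Ke^{-\epsilon}+o(1)$.*

By (a), OT is the right assumption, up to the infinitely-often qualifier. By (b) and (c), reducing the loss $\delta$, using $o(e^\epsilon)$ sessions, or admitting superlogarithmic $\epsilon$ in Theorem 6.1 would derive io-OT from one-way functions. Such a derivation faces the black-box barrier of Impagliazzo & Rudich (1989).

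### 6.4 WEAK OBLIVIOUS TRANSFER

**Corollary 6.4.** *Let $\lambda_A,\lambda_B,\beta$ be constants with $\lambda_A+\lambda_B+2\beta<1$. If a $(\lambda_A,\lambda_B,\beta)$-weak OT exists on an infinite set, then io-OT exists.*

The inequality is optimal (Damgård et al., 1999). With probability $\lambda_A$, let Bob announce $C$ and receive $X_C$. With probability $\lambda_B$, let Alice send both bits. Otherwise let Bob guess. This attains equality with no assumption. Unlike earlier amplifiers, our construction depends on the given protocol through its forecaster.

Appendix B contains the proofs for this section.

## 7 CONCLUSION

We compared private inference with the offline predictor obtained from its own pseudo sessions. For efficiently samplable exact-match tasks and logarithmic privacy budgets, beating every efficient clone by $\delta$ plus a constant implies io-OT, and OT makes such a gap possible. Anonymity and interaction do not change this conclusion.

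## A FORECAST-BASED REDUCTION

Throughout the appendices, small constants are taken to be rational.

### A.1 PROOF OF LEMMA 5.1

For an efficient $\phi$ that outputs rational probability vectors, define

$$L_\kappa(\phi)=\mathbb E\|\mathbf e_U-\phi(S)\|_2^2,\qquad L^*=\inf_\phi\ \liminf_{\kappa\in I}L_\kappa(\phi),$$

where $\mathbf e_U$ is the indicator vector of $U$. Choose $\phi$ close to the infimum and round its outputs to a sufficiently fine dyadic grid in the simplex. Then

$$I'=\{\kappa\in I:\ L_\kappa(\phi)\le L^*+\zeta^2/(2|\Sigma|)\}$$

is infinite.

Suppose a test $D$ violates the claim for infinitely many $\kappa\in I'$. Put $\tau=(D(S,u))_{u\in\Sigma}$. For one sign $s$, we have $s\,\mathbb E\langle\tau,\mathbf e_U-\phi\rangle>\zeta$ infinitely often in $I'$. Let $\phi'$ be the Euclidean projection of $\phi+s\zeta\tau/|\Sigma|$ onto the simplex. It is efficient. Projection cannot increase the distance to $\mathbf e_U$, and $\|\tau\|_2^2\le|\Sigma|$. For these $\kappa$,

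$$L_\kappa(\phi')\le L_\kappa(\phi)-\frac{2\zeta^2}{|\Sigma|}+\frac{\zeta^2}{|\Sigma|}\le L^*-\frac{\zeta^2}{2|\Sigma|}.$$

This contradicts the definition of $L^*$. □

### A.2 PROOF OF THEOREM 5.2

Let $\Phi$ be the standard normal distribution function. Set

$$\sigma=\xi/9,\qquad c=\Phi(-5/\sigma)/2,\qquad \zeta=n^{-2},\qquad \ell=\lceil\log_2n\rceil,$$

where $n$ is a large constant that depends only on $\xi$. We write $o_n(1)$ for a quantity bounded by a function of $n$ and $\xi$ alone that tends to zero as $n\to\infty$. We shrink $I$ to an infinite subset three times, keeping its name. All estimates hold on $I$.

**Bob's forecast.** Apply Lemma 5.1 to $(B,Y)$ with parameter $\zeta$, and let $p$ be the mean of the forecast. The test $(1+T(B)Y)/2$ gives (1), since $2\zeta\le\xi$ for large $n$.

If some efficient $r$ satisfies (2) for infinitely many $\kappa\in I$, we are done. Otherwise,

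$$\mathbb E|p-r(A)|>\xi\quad\text{on }I\text{, for every efficient }r\text{ with values in }[-1,1].\tag{3}$$

We show that (3) implies io-OT.

**Two ideal experiments.** Alice flips $Y$ with probability $1/4$ to obtain $W$, and adds it to her view. Define

$$\pi_p(w)=(2+wp)/4\in[1/4,3/4],\qquad w\in\{\pm1\}.$$

In the *Bob-ideal* experiment, $W$ is instead drawn from $\pi_p$ given $B$. This is the result of flipping a sample from Bob's forecast. Hence the expectation of any test of $(B,W)$ changes by at most $\zeta$.

Since $p$ takes finitely many values, Lemma 5.1 also applies to $(A,p)$, with the same $\zeta$. In the *Alice-ideal* experiment, $p$ is drawn from the resulting forecast given $A$. The expectation of any test of $(A,p)$ changes by at most $\zeta$.

All three experiments are efficiently samplable. By a hybrid argument, making either replacement in $2n$ independent runs changes the expectation of a test of the corresponding pairs by at most $2n\zeta=o_n(1)$.

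**Alice's uncertainty.** Work in the Alice-ideal experiment. The conditional mean $r(A)=\mathbb E[p\mid A]$ is efficient. By (3) and the test $|p-r|/2$, we have $\mathbb E|p-r|\ge\xi-2\zeta\ge\xi/2$. Thus $\mathbb E\operatorname{Var}(p\mid A)\ge\xi^2/4$.

Let $j=-\log_2\pi_p(W)\in[0,2]$. For fixed $W$, this is a monotone function of $p$ whose slope is at least $1/3$ in absolute value. Therefore

$$\mathbb E\operatorname{Var}(j\mid A)\ge\xi^2/36\ge2\sigma^2.$$

By the pigeonhole principle, shrink $I$ so that a fixed integer $h\in[0,2n]$ satisfies $|h-n\mathbb Ej|\le1$.

A *block* consists of $n$ independent runs. Let $\mathbf A$ denote Alice's views in the block, and let $J=\sum_{i=1}^nj_i$. The inequalities of Hoeffding and Chebyshev give

$$\Pr[\operatorname{Var}(J\mid\mathbf A)<n\sigma^2]\le e^{-2n\sigma^4},\qquad \Pr\big[|\mathbb E[J\mid\mathbf A]-n\mathbb Ej|>4\sqrt n\big]\le\tfrac1{16}.$$

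Call $\mathbf A$ *good* if neither event occurs.

Given $\mathbf A$, the $j_i$ are independent. When their total variance is at least $n\sigma^2$, the Berry–Esseen theorem approximates the conditional distribution function of $J$ by a normal one within $2/(\sigma\sqrt n)$. For large $n$, this gives

$$\Pr[J\le h\mid\mathbf A]\ge c\quad\text{and}\quad\Pr[J>h\mid\mathbf A]\ge c\quad\text{for good }\mathbf A,\tag{4}$$

$$\Pr[h<J<h+3\ell]\le e^{-2n\sigma^4}+\frac{3\ell+4}{\sigma\sqrt n}=o_n(1).\tag{5}$$

By the hybrid argument, the event in (5) also has probability $o_n(1)$ in the real experiment.

**One attempt at OT.** The parties run two real blocks, indexed by $t\in\{0,1\}$. In block $t$, Alice holds $W^t\in\{\pm1\}^n$. Bob holds the product distribution $\pi^t(w)=\prod_i\pi_{p_i^t}(w_i)$. Note that $J_t=-\log_2\pi^t(W^t)$. They proceed as follows.

1. For each $t$, Alice draws uniformly random functions $H_t:\{\pm1\}^n\to\{0,1\}^{h+\ell}$ and $G_t:\{\pm1\}^n\to\{0,1\}$. She sends $H_t$, $G_t$ and $H_t(W^t)$, and sets $X_t=G_t(W^t)$.
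2. For each $t$, Bob searches for a string $w$ with $\pi^t(w)\ge2^{-h}$ and $H_t(w)=H_t(W^t)$.
3. Bob announces *success* if he finds such a string in exactly one block. He privately sets $C$ to the index of that block and $Z=G_C(w)$, using the first string found.

These steps are efficient because $n$ is constant.

**Correctness.** At most $2^h$ strings satisfy $\pi^t(w)\ge2^{-h}$. Except with probability $2^{1-\ell}$, no such string other than $W^t$ matches the hash, in either block. In that case, Bob finds a string in block $t$ exactly when $J_t\le h$, and the string is $W^t$. Hence

$$\Pr[\text{success},\ Z\ne X_C]=o_n(1).\tag{6}$$

**Protection of Bob's index.** Let $\widehat C$ be an efficient guess from Alice's view, computed with the announcement set to success. Consider the event

$$J_{1-\widehat C}\le h<J_{\widehat C}.$$

Its indicator is a test of the $2n$ pairs $(A,p)$, where the test draws the hash functions itself.

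In the Alice-ideal experiment, both blocks are good with probability at least $1/2$. Condition on Alice's views, the hash functions and the guesser's coins. Then $\widehat C$ is fixed, while $J_0$ and $J_1$ are independent. By (4), the event has overall probability at least $c^2/2$. Returning to the real experiment and excluding collisions gives

$$\Pr[\text{success},\ \widehat C\ne C]\ge c^2/2-o_n(1)\ge c^2/3.\tag{7}$$

In particular, an attempt succeeds with probability at least $c^2/3$.

**Protection of Alice's other bit.** Let $\widehat X$ be an efficient guess from Bob's view. By (5) and the collision bound,

$$\mathbb E\big[\mathbf 1_{\text{success}}(-1)^{\widehat X+X_{1-C}}\big]=\sum_{t=0}^1\mathbb E\big[\mathbf 1_{J_{1-t}\le h}\,\mathbf 1_{J_t\ge h+3\ell}\,(-1)^{\widehat X+X_t}\big]+o_n(1).\tag{8}$$

Each integrand on the right is bounded and efficiently computable from the $2n$ pairs $(B,W)$. We may therefore pass to the Bob-ideal experiment at cost $o_n(1)$.

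Fix $t$. Condition on all the views $B$, on the other block and on the guesser's coins. Then $W^t$ has law $\pi^t$, and $\widehat X$ is a function of $H_t$, $G_t$ and $v=H_t(W^t)$. The $t$-th term is at most

$$\sum_{v\in\{0,1\}^{h+\ell}}\mathbb E_{H_t,G_t}\Bigg|\sum_{w:\ \pi^t(w)\le2^{-h-3\ell}}\pi^t(w)\,\mathbf 1_{H_t(w)=v}\,(-1)^{G_t(w)}\Bigg|.$$

The signs are independent, so the inner sum has second moment at most $2^{-h-\ell}\cdot2^{-h-3\ell}$. By Cauchy–Schwarz, the display is at most $2^{h+\ell}\cdot2^{-h-2\ell}=2^{-\ell}$. Thus (8) is at most $o_n(1)$.

**Repetition.** The parties make up to $\kappa$ attempts and keep the first success. All attempts fail with negligible probability on $I$, in which case the outputs are arbitrary.

An attack on this protocol gives an attack on a single successful attempt. The attacker simulates fresh attempts up to the first success and substitutes the given view for that one. So we may condition (6), (7) and (8) on success, which has probability at least $c^2/3$. The result is a

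$$\big(1-c^2/2,\ o_n(1),\ o_n(1)\big)\text{-weak OT on }I.$$

The constant $c$ does not depend on $n$. For $n$ large in terms of $\xi$, Fact 3.2 yields io-OT, a contradiction. □

### A.3 PROOF OF LEMMA 5.3

Fix $\omega$, and let $Q$ be the law of $V(x_0)$. Define

$$g(v)=\frac1K\sum_{i=1}^K\big(\mathbb E_0[D\mid\omega,\ V_i\text{ replaced by }v]-\mathbb E_0[D\mid\omega]\big).$$

After averaging over $\omega$, we have $\mathbb E_1D-\mathbb E_0D=\mathbb E\,g(V(x))$.

Under $Q^K$, the centered conditional expectations of $D$ given single coordinates are its projections onto mutually orthogonal subspaces. Their squared norms sum to at most $\operatorname{Var}D\le1/4$. Convexity then gives $\mathbb E_Q\,g^2\le1/(4K)$.

Put $F=\max(g-\xi/4,0)\in[0,1]$. Since $F\le g^2/\xi$,

$$e^\epsilon\,\mathbb E_QF\le e^\epsilon/(4K\xi)\le\xi/4.$$

Given $\omega$, pseudo sessions can be simulated efficiently. Using $\kappa K^2$ samples for each of the two expectations in $g$, a test approximates $F(v)$ with expected error at most $1/(K\sqrt\kappa)$, for every $v$. This error remains $o(1)$ after multiplication by $e^\epsilon$. Definition 4.1 now gives

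$$\mathbb E\,g(V(x))\le\xi/4+\mathbb E\,F(V(x))\le\xi/2+\delta+o(1).\qquad\square$$

## B CLONING AND TIGHTNESS

### B.1 PROOF OF THEOREM 6.1

Set $\xi=\eta/24$ and $K=\lceil e^\epsilon/\xi^2\rceil$. Suppose that no efficient $K$-session clone has the claimed accuracy for all large $\kappa$.

**A set on which every clone fails.** Enumerate the polynomially clocked $K$-session clones as $E_1,E_2,\dots$. For fixed $m$, consider the clone that estimates the accuracies of $E_1,\dots,E_m$ on $\kappa$ simulated instances and runs the best one. It is efficient, and its accuracy is within $o(1)$ of their maximum. By assumption, it fails infinitely often.

We can therefore choose $\kappa_1<\kappa_2<\cdots$ so that $E_1,\dots,E_m$ all have accuracy below $\alpha-\delta-\eta/2$ at $\kappa_m$. With $I=\{\kappa_m:m\ge1\}$,

$$\text{every efficient }K\text{-session clone has accuracy below }\alpha-\delta-12\xi\text{ on }I.\tag{9}$$

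**A two-party protocol.** Alice samples $(\theta,x,y)$ and sends $x$ to Bob. Bob draws a uniform bit $b$. They run experiment $b$ of Lemma 5.3, with Alice as the provider and Bob as the client side. Finally, Alice sends a uniform $a\in\{0,1\}^d$ and outputs $Y=\chi_y(a)$.

Apply Theorem 5.2 to obtain $p$, $r$ and $I'\subseteq I$. All remaining estimates hold on $I'$. Subscripts on probabilities and expectations denote conditioning on $b$.

**Confidence scores.** The string $a$ is independent of the rest of the execution. Fixing everything else, including the coins of $p$ and $r$, makes $p$ and $r$ functions of $a$. Bob can evaluate the first function and Alice the second.

Add a dummy answer $\bot$ with $\chi_\bot=0$, and define

$$\mu_p=\max_z\hat p(z),\qquad\mu_r=\max_z\hat r(z),$$

where $z$ ranges over $\{0,1\}^d\cup\{\bot\}$. Both scores lie in $[0,1]$, and $|\mu_p-\mu_r|\le\mathbb E_a|p(a)-r(a)|$. By (2),

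$$\mathbb E_i|\mu_p-\mu_r|\le2\xi,\qquad i\in\{0,1\}.\tag{10}$$

Let $z$ be any answer that Bob computes efficiently without using the transmitted $a$. Apply (1) with $T=\mathbf 1_{b=i}\,\chi_z(a)$. Since $\mathbb E_a[\chi_z(a)\chi_y(a)]=\mathbf 1_{z=y}$,

$$\big|\Pr\nolimits_i[z=y]-\mathbb E_i\,\hat p(z)\big|\le2\xi.\tag{11}$$

Now use Fact 3.3 with a smaller constant, and estimate the listed coefficients by sampling. Bob can efficiently find $z^*\in\{0,1\}^d\cup\{\bot\}$ for which $\mu_p-\hat p(z^*)$ has expectation at most $\xi$. Alice can efficiently estimate $\mu_r$ by a value in $[0,1]$ with expected error at most $\xi$. Both bounds hold for every fixed view, and neither computation uses the transmitted $a$.

Alice's estimate is a test of $\omega$ and the provider views. Lemma 5.3 gives

$$\mathbb E_1\mu_r\le\mathbb E_0\mu_r+\delta+3\xi.\tag{12}$$

**The clone.** When $b=1$, the session on $x$ gives Bob an answer with accuracy $\alpha$. Apply (11), (10), (12), (10), and finally (11) for $z^*$:

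$$\begin{aligned}\alpha&\le\mathbb E_1\mu_p+2\xi\le\mathbb E_1\mu_r+4\xi\le\mathbb E_0\mu_r+\delta+7\xi\\&\le\mathbb E_0\mu_p+\delta+9\xi\le\Pr\nolimits_0[z^*=y]+\delta+12\xi.\end{aligned}$$

When $b=0$, Bob computes $z^*$ from $x$, the records of $K$ pseudo sessions and independent coins. This is an efficient $K$-session clone, and its accuracy contradicts (9). □

### B.2 PROOF OF PROPOSITION 6.2

The probability of a transcript $\tau$ factors as $u_x(\tau)v_\theta(\tau)$, with one factor for each side. Given $\tau$ and $x$, the law of the client side's coins does not depend on $\theta$.

The clone scans its $K$ transcripts and accepts each with probability

$$\min\{1,\ e^{-\epsilon}u_x(\tau)/u_{x_0}(\tau)\}.$$

For the first accepted transcript, it samples client coins conditioned on $(\tau,x)$ and returns the resulting answer. If none is accepted, it answers arbitrarily.

Fix $\theta$ and $x$. Let $P$ and $Q$ be the transcript laws for $x$ and $x_0$. By DP, the measure $R=\min(P,e^\epsilon Q)$ has mass $m\in[1-\delta,1]$. The first accepted transcript has subprobability law

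$$\frac{1-(1-e^{-\epsilon}m)^K}{m}\,R\ \ge\ \big(1-(1-e^{-\epsilon})^K\big)R\ \ge\ (1-\eta)R.$$

The first inequality holds because the numerator is concave in $m$ and vanishes at zero. This law and $P$ have a common part of mass at least $1-\delta-\eta$, which proves the claim. □

### B.3 PROOF OF PROPOSITION 6.3

We use the standard facts that OT yields secure two-party computation and one-way functions, and that one-way functions yield pseudorandom functions (Goldreich, 2001; 2004). Let $f_\theta$ be a pseudorandom function with $\kappa$-bit outputs, and set $y=f_\theta(x)$.

(a) Draw $x$ uniformly from $\{0,1\}^\kappa$ and compute $f_\theta(x)$ securely, with output only to the client. The provider's view can be simulated from $\theta$, which gives privacy. A clone's records can be simulated from $f_\theta(x_0)$. It must therefore predict a pseudorandom function at a fresh point, which succeeds with probability $o(1)$.

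(b) On the same task, the client sends $x$ with probability $\delta$ and $x_0$ otherwise, and outputs the model's reply. This is $(0,\delta)$-DP and has accuracy at least $\delta$. Pseudo sessions again reveal only $f_\theta(x_0)$.

(c) Let $N$ be a power of two with $e^\epsilon/4\le N\le e^\epsilon-1$, and draw $x$ uniformly from $N$ prompts. The client sends $x$ with probability $1/2$ and a uniform prompt otherwise. Likelihood ratios are at most $N+1\le e^\epsilon$, and the accuracy is at least $1/2$. The $K$ pseudo sessions query $x$ with probability at most $K/N$. Otherwise the clone must predict the function at a fresh point. □

### B.4 PROOF OF COROLLARY 6.4

Suppose io-OT does not exist. Extend the weak OT by letting Alice send a uniform bit $a$ and output $Y=(-1)^{X_a}$. Apply Theorem 5.2 on the given infinite set. Write $p_a$ and $r_a$ for the two forecasts as functions of $a$.

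Using (1) with $T=\mathbf 1_{a=C}(-1)^Z$, and then with $T=\mathbf 1_{a\ne C}\operatorname{sgn}(p_a)$, gives

$$\mathbb E|p_C|\ge1-2\beta-2\xi,\qquad\mathbb E|p_{1-C}|\le\lambda_B+2\xi.$$

By (2), $\mathbb E(|p_0-r_0|+|p_1-r_1|)\le2\xi$. Let Alice guess $C=0$ with probability $(1+|r_0|-|r_1|)/2$. Her advantage is

$$\mathbb E(|r_C|-|r_{1-C}|)\ge1-2\beta-\lambda_B-6\xi.$$

For small $\xi$, this exceeds $\lambda_A$, a contradiction. □

## C DISCUSSION

### C.1 PUBLIC CONTEXT

Some mechanisms protect selected spans and disclose the remaining template. The proofs are unchanged if the task also outputs a pseudo prompt $x_0$ with the same template as $x$ and gives it to both sides. The clone is then specific to that template.

### C.2 LIMITATIONS

Theorem 6.1 identifies a necessary assumption, in the same sense as the theorem that private retrieval implies OT. It is not an attack on a deployed model. The task must be efficiently samplable, $\eta$ must be constant, and the exponent of the clone's running time is not specified. The resulting OT is secure for infinitely many security parameters, against uniform honest-but-curious adversaries. The efficient clone preserves exact-match accuracy. For other scores, such as token-level F1, we prove only the computationally unbounded statement of Proposition 6.2.
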